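\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\prb}{\ensuremath{\mathsf{PRB\text{-}ATL}}\xspace}
\newcommand{\rb}{\ensuremath{\mathsf{RB\text{-}ATL}}\xspace}
\newcommand{\atl}{\ensuremath{\mathsf{ATL}}\xspace}
\newcommand{\team}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\X}{{\bigcirc}}
\newcommand{\U}{\,\mathcal U\,}
\newcommand{\Nat}{\mathbb N}
\newcommand{\Ag}{\mathcal{AG}}
\newcommand{\mm}{\mathsf m}
\newcommand{\sem}[1]{\|#1\|}
\newcommand{\md}[1]{\mathit{#1}}
\newcommand{\Cl}{\mathit{Cl}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Satisfiability of coalitional specifications in shortage resource scenarios:\\
two agents and one resource make it undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

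\begin{document}
\maketitle

\begin{abstract}
\emph{Priced Resource-Bounded Alternating-time Temporal Logic} (\prb) describes agents that draw resources from a shared market and pay with private money. Its model checking problem is EXPTIME-complete. We study its satisfiability problem, where a finite game structure and the capacity of the market have to be found from a specification. We prove that this problem is undecidable, and that the valid formulae have no recursive axiomatization, already for two agents and a single resource. The formulae we use put no bound on money and, when satisfiable, have models in which nothing is ever produced. The reason is that simultaneous access to the market lets a formula add two sets of numbers. We then determine the border of decidability. With one agent the problem is undecidable for two or more resources, and decidable for one resource or without money bounds. Without market tests it is always decidable. It is also decidable when the capacity is given, and then it is NEXPTIME-complete for binary capacities and formulae without money bounds. Finally, if any number of resources is allowed, the sets of $M\geq1$ such that a formula has a model with $M$ units of each resource are exactly the spectra of first-order logic.
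\end{abstract}

\section{Introduction}

Logics of strategic ability, such as \emph{Coalition Logic} \cite{Pau02} and \emph{Alternating-time Temporal Logic} (\atl) \cite{AHK02}, are a standard tool for specifying multi-agent systems. Two problems are basic for such a logic. \emph{Model checking} asks whether a given system meets a specification. \emph{Satisfiability} asks whether any system does, and so it underlies both synthesis and deduction. For \atl, satisfiability is EXPTIME-complete and there is a complete axiomatization \cite{GvD06,WLWW06}. Alechina et al.\ \cite{ALNR10} let actions consume resources and axiomatized the resulting logic \rb. Bulling and Farwer \cite{BF10} let actions produce resources as well, and found that even model checking is then often undecidable.

Della Monica, Napoli and Parente \cite{DNP11,DNP13} proposed a way to have both production and competition for resources while keeping model checking decidable. In their logic \prb, resources lie in a market shared by all agents, and their availability never exceeds its initial value, which we call the \emph{capacity}. A formula may test the availability and may bound the money that each agent spends. They proved that model checking is EXPTIME-complete.

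In this paper we ask whether a \prb specification can be met at all, and how large a market it needs. To our knowledge this problem has not been studied. Structures have finitely many locations, as in \cite{DNP13}, and a formula is \emph{money-free} if all its budgets are infinite. Our results are the following.

\begin{itemize}
\item \emph{One shared resource is enough.} Satisfiability is undecidable for two agents and one resource. This holds for money-free formulae that compare the availability only with $0,1,2,3$, whether or not production is allowed (Theorem~\ref{thm:main}). Hence the logic has no recursive axiomatization, and the capacity that a satisfiable formula needs has no computable bound.

\item \emph{The border of decidability.} For $n$ agents and $r$ resources the situation is as follows (Theorems~\ref{thm:main}, \ref{thm:one} and \ref{thm:dec}).
\begin{center}
\begin{tabular}{l|ccc}
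 & full logic & money-free & no market tests\\ \hline
$n=1$, $r=1$ & decidable & decidable & decidable\\
$n=1$, $r\geq2$ & undecidable & decidable & decidable\\
$n\geq2$, $r\geq1$ & undecidable & undecidable & decidable
\end{tabular}
\end{center}

\item \emph{Known capacity.} If the capacity is part of the input, satisfiability is decidable for the full logic (Theorem~\ref{thm:known}). For money-free formulae and binary capacities it is NEXPTIME-complete (Corollary~\ref{cor:nexp}).

\item \emph{What a formula can demand of the market.} The \emph{spectrum} of a formula is the set of $M\geq1$ such that it has a model of capacity $(M,\dots,M)$. With one agent and one resource, spectra are ultimately periodic. With two agents and arbitrarily many resources, they are exactly the first-order spectra (Theorem~\ref{thm:spec}).
\end{itemize}

The main technical contribution is the first reduction. It starts from a simple observation. Suppose that two agents, acting together, empty a market that holds $m$ units. Then the amounts that they would leave by acting alone add up to $m$. Any one computation sees a single counter, but a formula sees all these outcomes at once. We turn this into an exact definition of the sum of two sets of numbers.

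\section{Comparison with related works}

The hardness proofs of \cite{DNP13} design a game structure, so they can choose the quantity that each action consumes. In a satisfiability problem these quantities are unknown. A formula never mentions them, and its tests cannot tell two large availabilities apart. The work in our reductions is therefore to force exact arithmetic in \emph{every} model. Like \cite{DNP13}, we organize the construction in modules described by their effect on the resources, but our modules are formulae.

The undecidability results of Bulling and Farwer \cite{BF10} concern model checking and rely on production. Ours need no production. They should be contrasted with the complete axiomatization of \rb \cite{ALNR10}, where actions also only consume, but resources are not shared and cannot be tested. For \rb with production, model checking is decidable \cite{ALNR17} and 2EXPTIME-complete \cite{ABDL18}, and resource bounds can be extracted when the structure is given \cite{ADL20}. These works do not concern the search for a structure.

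We use several known ideas. The source of undecidability in Theorem~\ref{thm:main} is the theorem of Je\.z and Okhotin on conjunctive grammars over one letter \cite{JO10}, which builds on \cite{Jez08}. What is new is the encoding of these grammars in a market. Checking a computation table by moves that only decrease counters is a familiar device \cite{LW13,JOS}; in Theorem~\ref{thm:one} the new step is to force such moves through prices. Our decision procedures use the breakpoint construction of Miyano and Hayashi \cite{MH84}, voting games in the style of \cite{Pau02,GvD06}, and a random choice of outcomes in the style of Gurevich and Shelah \cite{GS83}.

\section{The logic \prb and its satisfiability problem}

We recall the definitions of \cite{DNP13}, in lighter notation.

\medskip\noindent\textbf{Syntax.}
There are $n\geq1$ agents, $\Ag=\{a_1,\dots,a_n\}$, and $r\geq1$ resources. A \emph{team} is a set $A\subseteq\Ag$, with complement $\overline A$. Formulae are given by
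\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\team{A^b}\X\varphi\mid
\team{A^b}\varphi\U\varphi\mid\team{A^b}\Box\varphi\mid{\sim}\vec k ,
\]
where $p$ is a proposition, $b:A\to\Nat\cup\{\infty\}$ is a \emph{budget}, ${\sim}\in\{<,\leq,=,\geq,>\}$ and $\vec k\in(\Nat\cup\{\infty\})^r$. We omit $b$ when all its entries are infinite. The \emph{market test} ${\sim}\vec k$ compares the current availability with $\vec k$. Boolean combinations of tests can compare any single resource with a constant. We write them as $\mm_1>0$, $\mm=\vec0$, and so on.

\medskip\noindent\textbf{Priced game structure.}

\begin{definition}
A \emph{priced game structure} consists of:
\begin{itemize}
\item a finite set of \emph{locations}, labeled by propositions, with an initial location $q_0$;
\item for each location and agent, a finite set of \emph{actions}, each with a \emph{quantity} in $\mathbb Z^r$, including a \emph{do-nothing} action of quantity $\vec0$;
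\item a \emph{transition function}, giving the next location for each location and each choice of one action per agent;
\item a \emph{price} vector in $\Nat^r$ for each availability, location and agent;
\item a \emph{capacity} $\vec m_0\in(\Nat\cup\{\infty\})^r$.
\end{itemize}
\end{definition}

Negative entries of a quantity are consumed and positive entries are produced. The structure is \emph{production-free} if no entry is positive. The \emph{cost} of an action is the scalar product of the agent's current price vector with the vector of consumed amounts.

\medskip\noindent\textbf{Semantics.}
A \emph{configuration} is a pair $\langle q,\vec m\rangle$ of a location and an \emph{availability} $\vec0\leq\vec m\leq\vec m_0$. A \emph{move} of a team chooses an action for each member, and its quantity is the sum of their quantities. A move of $\Ag$ is a \emph{profile}. A move of quantity $\vec u$ is \emph{feasible} if $\vec0\leq\vec m+\vec u\leq\vec m_0$, where $\infty+k=\infty$. A feasible profile leads to the next location with availability $\vec m+\vec u$. Finitely many configurations are \emph{reachable} in this way from $\langle q_0,\vec m_0\rangle$.

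A move $\alpha$ of $A$ is \emph{safe} if the profile $(\alpha,\beta)$ is feasible for every feasible move $\beta$ of $\overline A$. The configurations to which these profiles lead are the \emph{outcomes} of $\alpha$. Safe moves are feasible. Doing nothing is always safe and costs nothing.

The formula $\team{A^b}\Psi$, where $\Psi$ is $\X\psi$, $\psi_1\U\psi_2$ or $\Box\psi$, holds if $A$ has a strategy choosing safe moves such that, whatever feasible moves $\overline A$ chooses, the computation satisfies $\Psi$ and each $a\in A$ pays at most $b(a)$ in total. These are the consistent strategies of \cite{DNP13}: safety expresses their requirement that outcomes be defined. At the initial configuration, $\team\emptyset\Box\psi$ says that $\psi$ holds at all reachable configurations.

\begin{example}
Suppose that $a_1$ may consume $3$ units and $a_2$ may consume $2$. At availability $5$ both moves are safe, and the four profiles leave $5$, $2$, $3$ and $0$ units. At availability $4$ both moves are feasible, but neither is safe.
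\end{example}

A \emph{splitting} $b=c+c'$ is a pair of budgets that add up to $b$ and are both infinite wherever $b$ is. Write $U^b$ for $\team{A^b}\psi_1\U\psi_2$ and $G^b$ for $\team{A^b}\Box\psi$. Then
\begin{align}
U^b&\leftrightarrow\psi_2\vee\Bigl(\psi_1\wedge\bigvee_{b=c+c'}\team{A^c}\X U^{c'}\Bigr),\label{eq:U}\\
G^b&\leftrightarrow\psi\wedge\bigvee_{b=c+c'}\team{A^c}\X G^{c'}.\label{eq:G}
\end{align}
As $b$ ranges over the possible remaining budgets, the formulae $U^b$ define the least solution of \eqref{eq:U}, and the formulae $G^b$ define the greatest solution of \eqref{eq:G}. This is the usual characterization of reachability and safety games, applied to the finite game on pairs of a reachable configuration and a remaining budget. Once $\psi_2$ is reached, the team can do nothing forever.

A structure is a \emph{model} of $\varphi$ if $\varphi$ holds at $\langle q_0,\vec m_0\rangle$. A formula is \emph{satisfiable} if it has a model, and \emph{valid} if its negation has none. Satisfiability is recursively enumerable (r.e.), because prices matter only at reachable configurations and each candidate can be checked by iterating \eqref{eq:U} and \eqref{eq:G}.

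\section{Undecidability of the satisfiability problem}\label{sec:undec}

We give two reductions. The first uses two agents, one resource and no money. The second uses one agent, two resources and small budgets.

\subsection{Conjunctive grammars over one letter}

We identify words over one letter with their lengths. A \emph{grammar} has finitely many variables, a start variable $X_0$, and finitely many rules of the forms
\[
X\to1\qquad\text{and}\qquad X\to(Y_1+Z_1)\cap\dots\cap(Y_k+Z_k)\quad(k\geq1).
\]
It defines sets $L(X)$ of positive integers, by induction on their elements. The first rule puts $1$ in $L(X)$. The second puts $m$ in $L(X)$ if, for every $i$, $m$ is the sum of an element of $L(Y_i)$ and an element of $L(Z_i)$. This is the binary normal form, into which every conjunctive grammar can be effectively transformed, up to the empty word \cite{Okh01}. We use the following theorem of Je\.z and Okhotin \cite{JO10}: \emph{deciding whether $L(X_0)\neq\emptyset$ for a given grammar is r.e.-complete.}

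\medskip\noindent\textbf{Trees.}
Our models are assembled from simple pieces. A \emph{tree at} $\vec m\in\Nat^r$ is a production-free structure of capacity $\vec m$, with all prices zero, whose locations form a finite tree rooted in $q_0$. Different profiles lead to different children, and all profiles are feasible at all reachable configurations. At a leaf the agents can only do nothing and stay there. Only $a_1$ and $a_2$ ever have a choice. All moves in a tree are safe. Hence truth values in a tree at $\vec m$ are unchanged when it is attached to a larger tree at a point where the availability is $\vec m$. A \emph{tree for} $\psi$ is a tree that is a model of $\psi$. When we describe a tree, the profiles that we do not mention lead to unlabeled leaves.

\subsection{A reduction from the non-emptiness problem for grammars}\label{sec:modules}

Let $n\geq2$, $A_1=\{a_1\}$ and $A_2=\overline{A_1}$. For each module we prove a property of all its models, and we show how to build trees for it. For the first purpose, fix any structure of finite capacity, and let $\sem\psi$ be the set of availabilities of the reachable configurations that satisfy $\psi$. The first two modules are described for any $r$, since they are used again in Section~\ref{sec:spec}.

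\medskip\noindent\textbf{Encoding of intersection.}
Define
\[
\psi\sqcap\chi\;=\;\mm\neq\vec0\ \wedge\ \team{A_1}\X(\mm=\vec0)\ \wedge\
\team{A_2}\X(\mm=\vec0\vee\psi)\ \wedge\ \team{A_2}\X(\mm=\vec0\vee\chi).
\]
By the second conjunct, some move of $A_1$ empties the market against every feasible move of $A_2$, including doing nothing. So all feasible moves of $A_2$ have quantity $\vec0$. Now let $A_1$ do nothing against the moves that witness the last two conjuncts. The availability does not change, so the two outcomes satisfy $\psi$ and $\chi$ respectively. Therefore
\begin{equation}\label{eq:cap}
\sem{\psi\sqcap\chi}\subseteq(\sem\psi\cap\sem\chi)\setminus\{\vec0\}.
\end{equation}
Conversely, take trees for $\psi$ and $\chi$ at $\vec m\neq\vec0$. Add a root where $a_1$ may consume $\vec m$ and $a_2$ has two actions of quantity $\vec0$. If $a_1$ does nothing, the action of $a_2$ selects one of the two trees. This is a tree for $\psi\sqcap\chi$ at $\vec m$, however its root is labeled.

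\medskip\noindent\textbf{Encoding of congruences.}
Let $\theta$ and $\theta'$ be Boolean combinations of tests such that $\theta$ implies $\theta'$. Define
\[
\md{down}(\theta,\theta')\;=\;\team{A_2}\bigl(\team{A_1}\X\theta\bigr)\U\theta'.
\]
Let $H$ be a subgroup of $\mathbb Z^r$ that contains the difference of any two finite vectors satisfying $\theta$. Where $\team{A_1}\X\theta$ holds, every feasible move of $A_2$ has its quantity in $H$. Indeed, against the witnessing move of $A_1$, both this move and doing nothing lead to $\theta$. Now follow the strategy of $A_2$ while $A_1$ does nothing. The availability stays in one coset of $H$ until $\theta'$ holds. Thus
\begin{equation}\label{eq:down}
\text{each }\vec m\in\sem{\md{down}(\theta,\theta')}\text{ is congruent modulo $H$ to a vector satisfying }\theta'.
\end{equation}
Conversely, let $\vec h\in\Nat^r$ and suppose that $\vec m-\ell\vec h\in\Nat^r$ satisfies $\theta'$. Suppose also that for each $0\leq t<\ell$ there is $\vec g_t$, with $\vec h\leq\vec g_t\leq\vec m-t\vec h$, such that $\vec g_t$ and $\vec g_t-\vec h$ both satisfy $\theta$. Take a path of locations $0,\dots,\ell$. At location $t<\ell$, agent $a_1$ may consume $\vec m-t\vec h-\vec g_t$ and agent $a_2$ may consume $\vec h$. The path continues when only $a_2$ acts. This is a tree for $\md{down}(\theta,\theta')$ at $\vec m$: the action of $a_1$ forces $\theta$, and $a_2$ reaches $\theta'$ by always consuming $\vec h$.

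From now on let $r=1$. For $e\in\{0,1\}$ let $\theta_e$ be $\mm=e\vee\mm=e+2$, and let $\md{par}_e=\md{down}(\theta_e,\theta_e)$. With $H=2\mathbb Z$, \eqref{eq:down} gives $\sem{\md{par}_e}\subseteq e+2\Nat$. With $h=2$ and $g_t=e+2$, we obtain a tree for $\md{par}_e$ at every $m\in e+2\Nat$.

\medskip\noindent\textbf{Splitting the market.}
Let $p$ be an auxiliary proposition. For $c\in\{0,1,2\}$ define
\[
\md{split}_c(\psi,\chi)\;=\;\mm>c\ \wedge\ \team{A_1}\X\bigl(\mm=c\vee(p\wedge\psi)\bigr)\ \wedge\
\team{A_2}\X\bigl(\mm=c\vee(\neg p\wedge\chi)\bigr).
\]
Suppose that this holds at availability $m$, with witnessing moves $\alpha$ and $\beta$ of quantities $u$ and $v$. The profile $(\alpha,\beta)$ leads to an outcome of both moves. It cannot satisfy both $p$ and $\neg p$, so $m+u+v=c$. When the other team does nothing, $\alpha$ leaves $x=m+u$ and $\beta$ leaves $y=m+v$. Hence $x+y=m+c$. If $x=c$, then $y=m>c$, and so $m\in\sem\chi$. If $y=c$, then likewise $m\in\sem\psi$. Otherwise $x\in\sem\psi$ and $y\in\sem\chi$. Therefore
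\begin{equation}\label{eq:split}
\sem{\md{split}_c(\psi,\chi)}\subseteq\sem\psi\ \cup\ \sem\chi\ \cup\ (\sem\psi+\sem\chi-c).
\end{equation}
Conversely, let $x,y>c$. Take a tree for $p\wedge\psi$ at $x$ and a tree for $\neg p\wedge\chi$ at $y$. Add a root with availability $x+y-c$, where $a_1$ may consume $y-c$ and $a_2$ may consume $x-c$. The first tree is entered when only $a_1$ acts, and the second when only $a_2$ acts. If both act, $c$ units are left. This is a tree for $\md{split}_c(\psi,\chi)$.

\medskip\noindent\textbf{Encoding of addition.}
The first two sets on the right of \eqref{eq:split} appear because a witnessing move may have quantity zero. We exclude them by requiring that each of the two moves changes the parity of the availability. The offset $c$ makes this possible for all summands. Define
\[
\md{succ}(\psi)=\bigvee_{e\in\{0,1\}}\md{par}_e\sqcap\bigl(\mm>1\wedge\md{split}_0(\md{par}_{1-e}\sqcap\psi,\ \mm=1)\bigr),
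\]
let $\md{succ}^0(\psi)=\psi$ and $\md{succ}^1(\psi)=\md{succ}(\psi)$, and put
\[
\psi\boxplus\chi=\bigvee_{e,i,j\in\{0,1\}}\md{par}_e\sqcap\md{split}_{i+j}\bigl(\md{par}_{1-e}\sqcap\md{succ}^i(\psi),\ \md{par}_{1-e}\sqcap\md{succ}^j(\chi)\bigr).
\]
Write $\sem\psi_+$ for $\sem\psi\setminus\{0\}$, and apply \eqref{eq:cap} and \eqref{eq:split}. For $\md{succ}$, parity excludes the first set in \eqref{eq:split} and the test $\mm>1$ excludes the second. So $\sem{\md{succ}(\psi)}\subseteq\sem\psi_++1$. For $\boxplus$, parity excludes both sets. What remains has the form $(x+i)+(y+j)-(i+j)$ with $x\in\sem\psi_+$ and $y\in\sem\chi_+$. Hence
\begin{equation}\label{eq:sum}
\sem{\psi\boxplus\chi}\subseteq\sem\psi_++\sem\chi_+.
\end{equation}
Conversely, take trees for $\psi$ at $x\geq1$ and for $\chi$ at $y\geq1$. The constructions above give trees for $\md{succ}(\psi)$ at $x+1$ and for $\md{succ}(\chi)$ at $y+1$. Choose $i,j\in\{0,1\}$ so that $y-i$ and $x-j$ are odd, hence positive. Then $x+i$ and $y+j$ both exceed $i+j$, and both differ in parity from $x+y$. So the constructions give a tree for $\psi\boxplus\chi$ at $x+y$. The proposition $p$ has to be placed only on roots created for $\sqcap$, where it is harmless. The given trees are unchanged, and no other proposition labels a new location.

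\medskip\noindent\textbf{Encoding of the grammar.}
Take a proposition $P_X$ for each variable $X$. Translate a rule $X\to1$ as $\mm=1$, and a rule of the second kind as $(P_{Y_1}\boxplus P_{Z_1})\sqcap\dots\sqcap(P_{Y_k}\boxplus P_{Z_k})$, bracketed in any way. Let $\md{body}_X$ be the disjunction of the translations of the rules for $X$, and let
\[
\varphi\;=\;P_{X_0}\wedge\team\emptyset\Box\bigwedge_X(P_X\rightarrow\md{body}_X).
\]
We claim that \emph{$\varphi$ has a model of capacity $M$ if and only if $M\in L(X_0)$}.

Take a model. Its capacity is finite, since $\md{body}_{X_0}$ requires either availability $1$ or a move that empties the market. We show by induction on $m$ that $m\in\sem{P_X}$ implies $m\in L(X)$. Some rule for $X$ has its translation true at availability $m$. If the rule is $X\to1$, we are done. Otherwise, by \eqref{eq:cap} and \eqref{eq:sum}, for each $i$ we have $m=x+y$ with $x\in\sem{P_{Y_i}}_+$ and $y\in\sem{P_{Z_i}}_+$. Both are smaller than $m$, so the induction hypothesis applies. In particular $M\in L(X_0)$.

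For the converse we build, by induction on $m\in L(X)$, a tree for $P_X$ at $m$ in which all implications $P_Y\to\md{body}_Y$ hold everywhere. Choose a rule that puts $m$ in $L(X)$. For $X\to1$ take a leaf. Otherwise assemble a tree for its translation from the trees of the summands. In both cases label the root with $P_X$, which does not affect the truth of the translation. This proves the claim.

For $r>1$, add a test saying that all other resources have capacity $0$. Their availability is then always $0$, and the argument is unchanged.

\begin{theorem}\label{thm:main}
For all $n\geq2$ and $r\geq1$, satisfiability of \prb is r.e.-complete. Hardness holds for money-free formulae whose tests use only the constants $0,1,2,3$ and which, if satisfiable, have a production-free model.
\end{theorem}

\begin{example}
Je\.z \cite{Jez08} gave a grammar for the powers of $4$. So there is a money-free formula, for two agents and one resource, that can be met exactly when the capacity is a power of $4$.
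\end{example}

\subsection{A reduction with a single agent}

Let $n=1$ and $r=2$. There are no simultaneous moves now, and we use money to measure consumption.

\medskip\noindent\textbf{Encoding of the computation table.}
Take a deterministic Turing machine started on a blank two-way infinite tape. The content of cell $i$ at time $t$, including the state if the head is there, is a function $\Delta$ of the contents of cells $i-1,i,i+1$ at time $t-1$. Let $\mathsf B$ be the blank, so that $\Delta(\mathsf B,\mathsf B,\mathsf B)=\mathsf B$, and let $s_0$ be the content of cell $0$ at time $0$.

Put $\vec d_1=(3,1)$, $\vec d_2=(2,2)$ and $\vec d_3=(1,3)$. Call $\vec m\in\Nat^2$ \emph{inner} if $\vec m\geq(3,3)$ and $\vec m\neq(3,3)$. Define $f(3,3)=s_0$, let $f(\vec m)=\mathsf B$ at the other non-inner points, and at inner points let
\[
f(\vec m)=\Delta\bigl(f(\vec m-\vec d_1),f(\vec m-\vec d_2),f(\vec m-\vec d_3)\bigr).
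\]
By induction, at a point $(2t+i+3,\,2t-i+3)$ with $t\geq0$ the value of $f$ is the content of cell $i$ at time $t$, and at all other points it is $\mathsf B$. So the machine halts if and only if some value of $f$ contains the halting state.

\medskip\noindent\textbf{The formula.}
Write $E^c\psi$ for $\team{\{a_1\}^c}\X\psi$. The formula $E^{=c}\psi=E^c\psi\wedge\neg E^{c-1}\psi$ implies that some action of cost exactly $c$ leads to $\psi$. The formula $\md{Free}\,\psi=\neg E^0\neg\psi$ implies that doing nothing leads to $\psi$. We use propositions $p_0,p_1,p_2$, propositions $C_s$ for cell contents $s$, and propositions $R_{i,j}$ for $i\in\{1,2\}$ and $j\in\mathbb Z_4$. The last ones claim that $m_i\equiv j\pmod4$. Let $R_{\vec\jmath}=R_{1,j_1}\wedge R_{2,j_2}$, and let $\vec e_1,\vec e_2$ be the unit vectors. Consider all instances of the following axioms.
\begin{enumerate}
\item[(A1)] Exactly one $R_{1,j}$, one $R_{2,j}$ and one $C_s$ hold; $\mm_i=0\to R_{i,0}$; and $C_{f(\vec m)}$ holds if the availability $\vec m$ is not inner.
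\item[(A2)] $p_0\to\md{Free}\,p_1$,\quad $p_1\to\md{Free}\,p_2$,\quad $R_{i,j}\to\md{Free}(\mm_i=0\vee R_{i,j})$.
\item[(A3)] $p_i\wedge R_{i,j}\wedge\mm_i>0\ \to\ E^0(\mm_{3-i}=0)\wedge E^{=1}(p_i\wedge R_{i,j-1})$.
\item[(A4)] $p_0\wedge R_{\vec\jmath}\wedge\md{inner}\ \to\ E^{=1}(p_0\wedge R_{\vec\jmath-\vec e_1})\wedge E^{=1}(p_0\wedge R_{\vec\jmath-\vec e_2})$.
\item[(A5)] $p_0\wedge R_{\vec\jmath}\wedge C_s\wedge\md{inner}\ \to\ \bigvee_{\Delta(s_1,s_2,s_3)=s}\ \bigwedge_{k=1}^3E^{=4}(p_0\wedge R_{\vec\jmath-\vec d_k}\wedge C_{s_k})$.
\end{enumerate}
The formula $\varphi$ says that the axioms hold at all reachable configurations, that both capacities are finite, and that initially $p_0$ and some $C_s$ with $s$ halting hold.

\medskip\noindent\textbf{From a model to a halting computation.}
Under the premise of (A3), resource $3-i$ is exhausted or has price $0$, so no feasible action pays for it. The action of cost $1$ therefore consumes exactly one unit of resource $i$. By induction on $m_i$, the claimed residue of $m_i$ is correct wherever $p_i$ holds. Where $p_0$ holds, doing nothing once and twice leads to $p_1$ and $p_2$. By (A1) and (A2), both claimed residues are then correct.

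Consider an inner configuration with $p_0$. An action of cost $1$ consumes exactly one unit of some resource of price $1$. The residues in (A4) identify that resource, so both prices are $1$. The $k$-th action in (A5) then consumes $4$ units in total, and it lowers the availability by a vector congruent to $\vec d_k$ modulo $4$. The entries of $\vec d_k$ lie in $\{1,2,3\}$. So the consumed amount of each resource is either $0$ or the corresponding entry of $\vec d_k$. As the total is $4$, the action consumes exactly $\vec d_k$. By induction on $m_1+m_2$, every reachable configuration with $p_0$ satisfies $C_{f(\vec m)}$. Hence the machine halts.

\medskip\noindent\textbf{From a halting computation to a model.}
Choose as capacity a point $\vec m_0$ where $f$ is halting. The locations are the pairs $(\ell,\vec m)$ with $\ell\in\{0,1,2\}$ and $\vec m\leq\vec m_0$, and the initial one is $(0,\vec m_0)$. The second component tracks the availability. Label $(\ell,\vec m)$ with $p_\ell$, $C_{f(\vec m)}$ and the residues of $\vec m$. Doing nothing changes $\ell$ to $\min(\ell+1,2)$.

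For $\ell=0$ the prices are $(1,1)$. At inner points the agent may consume any of $\vec e_1,\vec e_2,\vec d_1,\vec d_2,\vec d_3$, keeping $\ell=0$. For $\ell=i\in\{1,2\}$ the price vector is $\vec e_i$. The agent may consume one available unit of resource $i$, keeping $\ell=i$, or all of resource $3-i$, moving to $\ell=2$. These actions witness all existential requirements of the axioms. A free action leaves each resource unchanged or empties it, which gives (A2). In each $E^{=c}$, every cheaper action leads to other residues. So this production-free structure is a model of $\varphi$.

Further resources can again be given capacity $0$.

\begin{theorem}\label{thm:one}
For $n=1$ and all $r\geq2$, satisfiability of \prb is r.e.-complete. Hardness holds for formulae whose finite budgets are at most $4$ and which, if satisfiable, have a production-free model.
\end{theorem}

\begin{corollary}
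If $n\geq2$ or $r\geq2$, the valid formulae of \prb are not recursively enumerable. Hence they have no sound and complete recursive axiomatization with finite proofs.
\end{corollary}

\section{Decidable cases of the satisfiability problem}

\subsection{Markets of known capacity}\label{sec:known}

Fix a formula $\varphi$ and a capacity $\vec m_0$. We bound the size of a smallest model of this capacity, first in its locations and then in its actions. Only availabilities that are infinite exactly where $\vec m_0$ is can be reached; let $N$ be their number. Let $B$ be the largest finite entry of a budget in $\varphi$, or $0$ if there is none. Let $\Cl$ be the least set that contains $\varphi$ and is closed under subformulae and under passing to the right-hand sides of \eqref{eq:U} and \eqref{eq:G}. It is finite, and it has linearly many elements if $\varphi$ is money-free.

\medskip\noindent\textbf{States and local games.}
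For $t\subseteq\Cl$, the set $\md{Ev}(t)$ of \emph{eventualities} consists of the formulae $U^b$ in $t$ and the formulae $G^b$ in $\Cl\setminus t$. A \emph{state} is a triple $(\vec m,t,O)$. Here $\vec m$ is an availability, $t\subseteq\Cl$ respects the Boolean connectives, the tests at $\vec m$ and the equivalences \eqref{eq:U} and \eqref{eq:G}, and $O\subseteq\md{Ev}(t)$. There are $S\leq4^{|\Cl|}N$ states. Let $F$ be the set of those with $O=\emptyset$.

A \emph{local game} at $\vec m$ consists of the actions, quantities and prices of one location. In addition it labels each feasible profile with a state $(\vec m',t',O')$, where $\vec m'$ is the resulting availability. For a set $T$ of states, the \emph{statement} $[A,c]T$ says that $A$ has a safe move of cost at most $c$ all of whose outcomes have labels in $T$.

Given $(\vec m,t,O)$, let $O^*=O$ if $O\neq\emptyset$, and $O^*=\md{Ev}(t)$ otherwise. A local game at $\vec m$ \emph{realizes} this state if:
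\begin{enumerate}
\item[(L1)] each $\team{A^c}\X\psi\in\Cl$ belongs to $t$ exactly when $[A,c]\{\psi\in t'\}$ holds;
\item[(L2)] for $U^b\in O^*$ with $\psi_2\notin t$, some splitting $b=c+c'$ satisfies $[A,c]\{U^{c'}\in O'\}$;
\item[(L3)] for $G^b\in O^*$ with $\psi\in t$, no splitting $b=c+c'$ satisfies $[A,c]\{G^{c'}\notin O'\}$.
\end{enumerate}
These conditions involve at most $2|\Cl|$ statements. Let $\md{Pre}(Z)$ be the set of states realized by some local game with all labels in $Z$. With $\mu$ and $\nu$ denoting least and greatest fixed points, put
\[
W=\nu Z.\,\mu Y.\,\md{Pre}\bigl(Y\cup(Z\cap F)\bigr).
\]

\medskip\noindent\textbf{From $W$ to a model.}
For each state of $W$, choose a realizing local game whose labels lie in $W\cap F$ or enter the inner fixed point at an earlier stage. Use $W$ as the set of locations, labeled by the propositions in $t$. Feasible profiles lead to their labels, and the others lead anywhere. We consider each location together with its own availability. Every computation visits $F$ infinitely often.

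We show by induction on the subformulae of $\varphi$ that membership in $t$ coincides with truth. A temporal subformula is treated together with the formulae that its unfolding adds to $\Cl$. Atoms and Boolean connectives are immediate, and (L1) handles $\X$. By (L1), membership in $t$ also gives solutions of \eqref{eq:U} and \eqref{eq:G}. So every true $U^b$ belongs to $t$, and every $G^b$ in $t$ is true.

Let $U^b\in t$. Until $\psi_2$ holds, the team can use \eqref{eq:U} and (L1) to keep in $t$ the formula $U^{b'}$ for its remaining budget $b'$. This also keeps $\psi_1$ true. From the first visit to $F$ on, it uses (L2) to keep that formula in $O$. Since $F$ must be visited again, $\psi_2$ is reached. So $U^b$ is true.

Let $G^b\notin t$, and suppose that some strategy maintains $\psi$ within budget $b$. By \eqref{eq:G} and (L1), the opponents can answer each move so that $G^{b'}\notin t$ for the remaining budget $b'$. From the first visit to $F$ on, (L3) lets them keep $G^{b'}$ in $O$ forever. This is impossible, so $G^b$ is false.

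\medskip\noindent\textbf{From a model to $W$.}
For a reachable configuration $\gamma$, let $t_\gamma$ be the set of formulae of $\Cl$ true at $\gamma$. Each eventuality of $t_\gamma$ has a \emph{rank}, at least $1$. This is the stage at which $\gamma$ enters the iteration of \eqref{eq:U}, or leaves that of \eqref{eq:G}. Let $k_0$ bound all ranks. For $0\leq k\leq k_0$, let $s(\gamma,k)$ be the state formed by the availability of $\gamma$, the set $t_\gamma$, and its eventualities of rank at most $k$. Let $Z$ be the set of these states.

If $s(\gamma,k)\notin F$, it is realized by the game played at $\gamma$, with each successor $\gamma'$ labeled $s(\gamma',k-1)$. If $s(\gamma,k)\in F$, it is realized with the labels $s(\gamma',k_0)$. Let $Y^*=\mu Y.\,\md{Pre}(Y\cup(Z\cap F))$. The first observation and induction on $k$ give $Z\subseteq Y^*\cup F$. The second then gives $Z\subseteq Y^*$. So $Z\subseteq W$, and we have the following.

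\begin{lemma}\label{lem:W}
The formula $\varphi$ has a model of capacity $\vec m_0$ if and only if $W$ contains a state $(\vec m_0,t,\emptyset)$ with $\varphi\in t$.
\end{lemma}

\medskip\noindent\textbf{Shrinking a local game.}
We replace a local game by a small one that uses no new labels and preserves the truth values of the statements in (L1)--(L3). The \emph{capped cost} of an action is the minimum of its cost and $B+1$. Two feasible moves of a team are \emph{similar} if they have the same total quantity on every resource of finite capacity, and the same capped cost for every member.

Select the do-nothing actions, one move from each similarity class of each team, and a witness for each true statement. Keep only the actions occurring in these moves. Each agent keeps at most
\[
w=1+2^n(B+2)^nN+2|\Cl|
\]
actions. Then add $K=(4nSw)^2$ \emph{fresh} copies of each kept action. Every class is still represented, so a new move is safe exactly when the old move underlying it is safe.

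A label is \emph{permitted} for a new feasible profile $\pi$ if it is the label of an old profile $(\alpha,\beta)$ of the following form. For some team $C$, all agents outside $C$ play fresh copies in $\pi$, the move $\alpha$ underlies $\pi|_C$, and $\beta$ is similar to the move underlying $\pi|_{\overline C}$. Such a profile has the same resulting availability and capped costs as $\pi$. Taking $C=\Ag$ shows that some label is permitted. We choose permitted labels uniformly and independently.

A true statement $[A,c]T$ stays true. Let $\pi$ combine its witness with a feasible move of $\overline A$. The witness uses no fresh copies, so $A\subseteq C$. Thus $(\alpha,\beta)$ also combines the witness with a feasible move of $\overline A$, and its label is in $T$.

A false statement with $A=\Ag$ stays false, because capped costs are preserved. Consider a false statement with $A\neq\Ag$, and a new safe move of $A$ of cost at most $c$. The underlying move $\alpha$ has a feasible answer $\beta$ with label outside $T$. The representative of the class of $\beta$ has at least $K$ entirely fresh copies. For each of them this label is permitted, with $C=A$. The probability that it is never chosen is at most $e^{-K/S}$. There are at most $w\,(w(K+1))^n$ pairs of a statement and a move, and
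\[
(n+1)\ln w+n\ln(K+1)\leq2nw+4n^2Sw<K/S.
\]
So some labeling preserves all statements.

It remains to bound the numbers. Prices can be capped at $B+1$ without changing capped costs. Now regard the quantities as unknowns. Fix their signs, the capped costs, the total quantity of each feasible move on the resources of finite capacity, and one violated bound for each infeasible move. Together with the zero quantities of do-nothing actions, this is a solvable system of linear constraints. Each integer solution gives an equivalent local game, and some solution has bit size polynomial in that of the system \cite{Pap81}.

Using these local games in the construction from $W$, we get a model of size polynomial in $r$ and $(wK)^n$. It can be guessed, and then checked in polynomial time by iterating \eqref{eq:U} and \eqref{eq:G}. For fixed $\varphi$ the bound is polynomial in $N$. For money-free $\varphi$ it is exponential in a polynomial of $n$, $|\varphi|$ and the binary length of $\vec m_0$.

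\begin{theorem}\label{thm:known}
Given $n$ (in unary), $\varphi$ and $\vec m_0$ (in binary), it is decidable whether $\varphi$ has a model of capacity $\vec m_0$. For money-free formulae the problem is in NEXPTIME. For fixed $n$, $r$ and $\varphi$ it can be solved in nondeterministic time polynomial in the number $N$ of availabilities.
\end{theorem}

A computable bound on capacities would now decide satisfiability. Hence:

\begin{corollary}
If $n\geq2$ or $r\geq2$, there is no computable function $g$ such that every satisfiable $\varphi$ has a model whose finite capacities are at most $g(\varphi)$.
\end{corollary}

\subsection{Markets of unknown capacity}

Three cases are not covered by Section~\ref{sec:undec}.

\medskip\noindent\textbf{One agent and one resource.}
Let the capacity be $M<\infty$. In a local game it suffices to keep the do-nothing action, a witness for each true statement of $\{a_1\}$, and a counterexample to each false statement of $\emptyset$. This leaves at most $2|\Cl|+1$ actions, all feasible, and the price can be capped at $B+1$. An action is described by its label $(m',t',O')$. Its capped cost depends only on the price and on $\min(\max(m-m',0),B+1)$.

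Represent a set of states by one subset of $\{0,\dots,M\}$ for each pair $(t,O)$. Then $\md{Pre}$ is first-order definable in $(\{0,\dots,M\},<)$, by formulae independent of $M$. So the condition of Lemma~\ref{lem:W} is expressed by a computable monadic second-order sentence. By B\"uchi's theorem \cite{Buc60}, the set of $M$ satisfying it is effectively ultimately periodic. The capacity $\infty$ is covered by Theorem~\ref{thm:known}.

\medskip\noindent\textbf{One agent and no money bounds.}
Let $k$ exceed all finite constants in the tests. Given a model, use its reachable configurations as locations and its feasible actions as actions. Replace every finite availability entry $m$ by $\min(m,k)$, and give each action the quantity that leads from the new availability of its source to that of its target. Transitions, propositions and tests are unchanged, and hence so are money-free formulae. Thus only finitely many capacities have to be tried.

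\medskip\noindent\textbf{No market tests.}
We show that all capacities can be made infinite. First, if $\alpha$ and $\beta$ are safe moves of disjoint teams, their union is safe, and its outcomes are outcomes of both. Indeed, let $\eta$ be a feasible move of the remaining agents. Since $\beta$ is safe, $(\beta,\eta)$ is feasible. Since $\alpha$ is safe, $(\alpha,\beta,\eta)$ is feasible and leads to an outcome of $\alpha$. The argument for $\beta$ is symmetric.

Given a model, use its reachable configurations as the locations of a structure of infinite capacity. There all moves are safe, and actions can be given any costs. At each location consider all statements $[A,c]T$, where $T$ is now a set of configurations and the finite entries of $c$ are at most $B$. Fix a witness for each true statement. Give each member of its team a \emph{vote} for the statement, which costs as much as that member's action in the witness. Besides votes and doing nothing, each agent has $K$ further actions of cost $B+1$.

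A new move $\alpha$ \emph{carries} a true statement if the whole team of the statement votes for it in $\alpha$. Let $\hat\alpha$ be the old move that plays the witnesses of the carried statements and otherwise does nothing. It is safe and costs no more than $\alpha$. Its outcomes lie in $T$ for each carried statement $[A,c]T$.

A configuration is \emph{permitted} for a new profile $\pi$ if it lies in $T$ for each statement carried by $\pi$, and is reached by an old feasible profile whose capped costs do not exceed those of $\pi$. The outcome of $\hat\pi$ is permitted. Choose permitted successors uniformly and independently. This preserves all true statements, and all false statements of $\Ag$. For another false statement $[A,c]T$ and a move $\alpha$ of cost at most $c$, some outcome of $\hat\alpha$ is outside $T$. It is permitted whenever all opponents play their further actions, which gives at least $K$ profiles. The probability of never choosing it is exponentially small in $K$, while the number of moves is polynomial in $K$. So for large $K$ all statements can be preserved. By \eqref{eq:U} and \eqref{eq:G} the new structure is a model, and Theorem~\ref{thm:known} applies.

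\begin{theorem}\label{thm:dec}
Satisfiability of \prb is decidable for one agent and one resource, for money-free formulae with one agent, and for formulae without market tests. In the first case the spectrum of a formula is effectively ultimately periodic.
\end{theorem}

\section{The capacities that a formula admits}\label{sec:spec}

Let NE be the class of sets of positive integers whose members $M$ are recognized in nondeterministic time polynomial in $M$. These are exactly the spectra of first-order sentences \cite{JS74,Fag74}. By Theorem~\ref{thm:known}, the spectrum of a \prb formula is in NE. We prove the converse with two agents.

Fix $L$ in NE. We use Fagin's theorem \cite{Fag74} in its universal form (see \cite{Imm99}). There is a sentence $\exists R_1\dots\exists R_l\,\forall x_1\dots\forall x_k\,\sigma$ that holds in $\{0,\dots,M\}$, for $M\geq1$, exactly when $M\in L$. Here $\sigma$ is a Boolean combination of atoms $x_i=x_j$, $x_j=x_i+1$, $x_i=0$, $x_i=\max$ and $R(x_{i_1},\dots,x_{i_s})$. (A first-order existential quantifier is removed by guessing a relation that searches for its witness from $0$ to $\max$.) We call the atoms of the last two kinds \emph{stored}, and let $h$ be their number. The relations will be encoded by the sets of actions at the initial location.

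\medskip\noindent\textbf{Comparing resources.}
Let $i\neq j$ and $d\in\Nat$, and let $\theta$ say that $(\mm_i,\mm_j)$ is $(0,d)$ or $(1,d+1)$. Apply \eqref{eq:down} with $H=\{\vec u:u_i=u_j\}$. Then $\md{down}(\theta,\theta)$ implies $m_j-m_i=d$, and $\md{down}(\theta,\theta\vee(\mm_i=0\wedge\mm_j\geq d))$ implies $m_j-m_i\geq d$. Each formula has a tree at every vector with the stated property. For this, take $\vec h=\vec e_i+\vec e_j$, and obtain $\vec g_t$ by setting coordinates $i,j$ to $1,d+1$.

Call $D\subseteq\Nat^r$ \emph{simple} if it is a Boolean combination of tests and conditions $m_j=m_i+d$. Such a set is a finite union of intersections of tests, negated tests and conditions of the two kinds above. We translate union by $\vee$ and intersection by $\sqcap$, and add the disjunct $\mm=\vec0$ if $\vec0\in D$. This gives a formula $\psi_D$ without propositions such that $\sem{\psi_D}\subseteq D$ in every structure of finite capacity, and $\psi_D$ has a tree at every vector of $D$.

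\medskip\noindent\textbf{Encoding of the relations.}
Let $r=2(k+h+1)$, and write an availability as a pair $(\vec u,\vec v)$ of halves. A half consists of a \emph{position} in $\Nat^k$, one entry for each stored atom, and a flag. It is a \emph{record} if its flag is $0$. A record declares a stored atom true at its position if the corresponding entry is nonzero. Let $\md{Cons}$ be the set of pairs $(\vec u,\vec v)$ such that:
\begin{enumerate}
\item[(C1)] if $\vec v$ is a record, its position and declarations make $\sigma$ true;
\item[(C2)] if both halves are records, they agree on atoms with the same relation symbol and the same argument values;
\item[(C3)] if only $\vec v$ is a record, it declares $x_i=\max$ exactly when $v_i=u_1$, for each such stored atom.
\end{enumerate}
For $1\leq i\leq k$, let $\md{dec}_i$ decrease coordinate $i$ of a position by one, unless it is $0$. Let $\md{dec}_0$ be the identity. Let $D_{1,i}$ say that $\vec v$ is a record whose position is $\md{dec}_i$ of the position of $\vec u$. Let $D_{2,i}$ say the same with the halves exchanged. All these sets are simple. For $J\subseteq\{1,2\}\times\{0,\dots,k\}$, let $D_J=\md{Cons}\cap\bigcap_{(s,i)\in J}D_{s,i}$. With propositions $p_{s,i}$, the formula $\varphi$ is the conjunction of
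\begin{gather}
\Bigl(\bigvee_{\vec c}\team{A_1}\X(\vec u=\vec c)\Bigr)\wedge\Bigl(\bigvee_{\vec c}\team{A_2}\X(\vec v=\vec c)\Bigr),
\qquad\vec c\in\{0,1\}^{k+h+1},\label{eq:sep}\\
\bigwedge_{s,i}\neg\team{A_s}\X\neg p_{s,i}\ \wedge\
\team\emptyset\X\bigvee_J\Bigl(\psi_{D_J}\wedge\bigwedge_{(s,i)\notin J}\neg p_{s,i}\Bigr).\label{eq:rec}
\end{gather}

Take a model of capacity $(M,\dots,M)$ with $M\geq1$, and consider its initial configuration. By \eqref{eq:sep}, the feasible actions of $a_2$ do not change the first half, and those of $a_1$ do not change the second. So all feasible actions are safe. Let $V_1$ and $V_2$ be the sets of halves that they yield for $a_1$ and $a_2$. Both contain $(M,\dots,M)$, which is not a record.

By \eqref{eq:rec}, $V_1\times V_2\subseteq\md{Cons}$. Moreover, if a position occurs in one of the two sets, each of its images under the maps $\md{dec}_i$ has a record in the other. So both sets have a record at every position in $\{0,\dots,M\}^k$. By (C2), all these records describe the same relations. By (C3), applied to $\vec u=(M,\dots,M)$, the records of $V_2$ describe $\max$ correctly. By (C1), $\sigma$ holds at every position, and so $M\in L$.

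Conversely, let $M\in L$, and choose relations that make $\sigma$ true everywhere. Besides doing nothing, give each agent one action per position. It lowers that agent's half to the correct record, with declarations in $\{0,1\}$. The profile that yields $(\vec u,\vec v)$ enters a tree for $\psi_{D_J}$, where $J=\{(s,i):(\vec u,\vec v)\in D_{s,i}\}$. The root of that tree is labeled by the $p_{s,i}$ with $(s,i)\in J$. Both \eqref{eq:sep} and \eqref{eq:rec} hold, the former by the records at position $\vec0$.

\begin{theorem}\label{thm:spec}
A set of positive integers is the spectrum of a \prb formula, for some numbers of agents and resources, if and only if it is in NE. Two agents, money-free formulae and production-free models suffice.
\end{theorem}

By padding, NE contains a set that is NEXPTIME-complete when numbers are written in binary. With Theorem~\ref{thm:known} we obtain:

\begin{corollary}\label{cor:nexp}
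Deciding whether a money-free formula has a model of a given binary capacity is NEXPTIME-complete. Hardness holds for one fixed formula with two agents.
\end{corollary}

\section{Discussion}

The capacity of the market is what keeps model checking of \prb decidable, and we have seen that it does the same for satisfiability as long as it is known. Once it has to be found, undecidability needs neither production, nor money, nor a second resource. It is enough that two agents act at the same time on a stock that the specification can observe.

Several questions remain. We have not determined the exact complexity for one agent and one resource, or for a known capacity with finite budgets. With two agents and a single resource, the spectra include all sets defined by conjunctive grammars over one letter and are included in NE, but we have no exact description of them. For arbitrarily many resources, Theorem~\ref{thm:spec} shows that spectra are closed under complement exactly when first-order spectra are, which is Asser's problem. Finally, our results concern structures with finitely many locations. The degree of undecidability over infinite structures is left open.

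\end{document}
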